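# Multi-prompt evaluation of LLMs is equivalent to matrix completion

Claude

*Autonomous unpublished manuscript*

## Abstract

The performance distribution of an LLM across prompt templates can often be estimated from few evaluations by sharing information between prompts and examples. The existing guarantee for this approach is a consistency theorem under a correctly specified model. We determine how much the sharing can save. For every class of score matrices with two closure properties, we prove that non-adaptive estimation of the performance distribution is equivalent, up to logarithmic factors, to predicting individual scores under an explicit loss. One direction is given by HyperEval, a method that accepts any predictor and deliberately unbalances both prompts and examples.

With $B$ evaluations, HyperEval has Wasserstein error $\tilde O\big(\sqrt{d/B}+(sv/B)^{1/3}\big)$ on every score matrix of every size. Here $s$ is the standard deviation of performance across prompts, and $v$ is the mean squared residual of the best $d$-dimensional item response model. None of $d,s,v$ needs to be known, and the best such bound is minimax optimal even among adaptive procedures. In contrast, two-way balanced sampling cannot beat $B^{-1/3-o(1)}$, even when $d=1$ and $v=0$.

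## 1 Introduction

The benchmark score of a large language model (LLM) depends on the prompt template (Sclar et al., 2024; Mizrahi et al., 2024). Maia Polo et al. (2024a) therefore proposed reporting the distribution of scores over a pool of templates. Their method, PromptEval, evaluates a balanced sample of prompt–example pairs, fits an item response theory (IRT) model, and imputes the other pairs. In their experiments, this handles a hundred templates for the cost of two to four. Their theory gives consistency under a correct logistic model, with no rate.

This leaves three questions. When can a whole pool be evaluated for about the price of one prompt? Must one model individual responses, when only a distribution of averages is wanted? Which pairs should be evaluated?

We study these questions for a fixed, arbitrary score matrix. The contributions are as follows.

- We introduce HyperEval (§3), which turns any predictor of individual scores into an estimator of the performance distribution. With uniformly sampled training data, it evaluates the $a$-th sampled prompt on the $b$-th sampled example with probability of order $\min\{1,K/(ab)\}$, where $K$ is the budget up to logarithms.
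- We prove a converse (§4). Every non-adaptive estimator of the distribution yields a predictor of individual scores. The two minimax risks agree up to logarithms for every class that is closed under resampling and under adding prompt effects.
- We find the minimax rate, up to logarithms, for misspecified IRT models of any dimension and any monotone link (§5). We also show that two-way balanced sampling loses a polynomial factor.
- We find the minimax rate when responses vary regularly with a prompt embedding, and give a version of the guarantee for PromptEval's logistic regression (§6). Both run in polynomial time.

### 1.1 Related work

**Efficient evaluation of LLMs.** Imputation by IRT is used by Maia Polo et al. (2024a,b). Prediction-powered inference (Angelopoulos et al., 2023) corrects the bias of imputed values. It has been combined with low-rank predictions by Tolochinsky et al. (2026) and Fisch et al. (2026), and with optimal budget allocation by Cowen-Breen et al. (2026). These works target means or a best candidate. Our target is a distribution over a pool that may be much larger than the budget.

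**Distributions of means.** Tian et al. (2017) and Vinayak et al. (2019) study populations of independent coins. The closest result to ours is that of Liu (2027). For $B$ independent measurements, the minimax Wasserstein error is of order $B^{-1/3}$, and of order $(B\log B)^{-1/4}$ under equal replication. Our equation (3) is Liu's telescoping sum of paired empirical distributions, applied to different score estimates. Our Lemma 6 adapts the lower bound given there. That model has no shared examples. We show how shared examples lower the error to as little as $B^{-1/2}$, and characterize when they do.

**Multilevel methods.** The two-index telescoping is related to sparse grids (Smolyak, 1963) and to multilevel and multi-index Monte Carlo (Giles, 2008; Haji-Ali et al., 2016). Random signs are a classical device in lower bounds for randomized integration (Bakhvalov, 1959). We use them to extract a predictor from an arbitrary estimator.

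## 2 Problem statement

There are $I$ prompts and $J$ examples. The score of prompt $i$ on example $j$ is a fixed number $Y_{ij}\in[0,1]$. Define
$$S_i=\frac1J\sum_jY_{ij},\qquad F(x)=\frac1I\sum_i\mathbf 1\{S_i\le x\},$$
and let $Q$ be the quantile function of $F$. We write $F[Y]$ when the matrix must be specified. The error of an estimate is
$$W_1(F,\hat F)=\int_0^1|F-\hat F|=\int_0^1|Q-\hat Q|,$$
which is the average error of the quantiles. By monotonicity, $W_1\le\epsilon$ also gives
$$Q(p-\alpha)-\epsilon/\alpha\le\hat Q(p)\le Q(p+\alpha)+\epsilon/\alpha\qquad\text{for }0<\alpha<\min\{p,1-p\}.$$

A *procedure with budget $B$* knows the dimensions of $Y$ and reads at most $B$ entries. It is *non-adaptive* if it chooses all of them, possibly at random, before seeing any. For a fixed matrix, expectations refer to the randomness of the procedure. The letters $c,C$ denote positive absolute constants.

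In *matrix completion*, the output is a matrix $\hat Y$ with entries in $[0,1]$. For an $N\times M$ residual $R=Y-\hat Y$ with rows $R_i$, put
$$\|R\|^2=\frac1{NM}\sum_{i,j}R_{ij}^2,\qquad \rho(R)=\frac1{NM}\sum_i\|R_i\|_2\le\frac{\|R\|}{\sqrt M}.$$
The completion loss is
$$\ell(R)=\phi_N(\rho(R)),\qquad\text{where }\ \phi_N(a)=\min\{a,\sqrt{a/N}\}.\tag{1}$$
It depends only on the dimensions and on the magnitudes of the entrywise errors. We have $\ell(R)\le\epsilon$ exactly when the root mean squared error of a row is on average at most $\sqrt M\max\{\epsilon,N\epsilon^2\}$.

## 3 Performance distribution estimation

Fix $K=2^L$ with $L\ge1$. Whenever $N$ and $M$ index blocks, they range over $\{1,2,4,\dots,K\}$.

### 3.1 The predictor and the design

A *predictor* is any completion procedure with budget $K$. For example, it may draw $K$ uniform entries and fit an IRT model. It may use covariates of the prompts and examples. We always shuffle the rows and columns uniformly before calling it, and undo the shuffle afterwards. Each call uses fresh randomness and sees only its own evaluations.

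> **Algorithm 1: Hyperbolic sampling**
>
> 1. Draw prompts $i_1,\dots,i_K$ and examples $j_1,\dots,j_K$, independently and uniformly. Put $Z_{ab}=Y_{i_aj_b}$, and let $Z^{N,M}$ be the top-left $N\times M$ block of $Z$.
> 2. For $NM=K$, read the block and set $\hat Z^{N,M}=Z^{N,M}$.
> 3. For $NM>K$, let $\hat Z^{N,M}$ be the output of the predictor on $Z^{N,M}$.

There are $(L+1)(L+2)/2\le3L^2$ blocks. Given $B\ge6$, we take the largest $L$ with $3L^22^L\le B$. Then $K\ge cB/\log^2B$. The design is non-adaptive whenever the predictor is.

### 3.2 Estimating the distribution from the predictions

Let $A_n$ denote the average of the first $n$ coordinates of a vector. Predictions on a wide block cover many examples but are crude. We correct them with the predictions on narrower blocks:
$$\tilde S^N_a=A_K\hat Z^{N,K}_a+\sum_{K/N\le M<K}\big(A_M\hat Z^{N,M}_a-A_M\hat Z^{N,2M}_a\big),\qquad a\le N.\tag{2}$$
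Let $\hat S^N$ be $\tilde S^N$ clipped to $[0,1]$. We then make the same kind of correction across prompts:
$$\tilde F(x)=A_K\mathbf 1\{\hat S^K\le x\}+\sum_{N<K}\big(A_N\mathbf 1\{\hat S^N\le x\}-A_N\mathbf 1\{\hat S^{2N}\le x\}\big).\tag{3}$$

> **Algorithm 2: HyperEval**
>
> 1. Run Algorithm 1 and compute (2) and (3).
> 2. Clip $\tilde F$ to $[0,1]$, and let $\hat F$ be its nondecreasing rearrangement on $[0,1)$.
> 3. Return $\hat F$ and its quantile function $\hat Q$.

Neither clipping nor rearrangement increases the $L^1$ distance to a distribution function (Chernozhukov et al., 2009).

## 4 Theoretical guarantees

Let $\mathcal C$ be a nonempty class of score matrices of various sizes, without covariates. Define
$$\mathrm{Eval}_{\mathcal C}(B)=\sup_{I,J}\ \inf\ \sup_Y\ \mathbb E\,W_1(F,\hat F),\qquad
\mathrm{Comp}_{\mathcal C}(B)=\sup_{N,M}\ \inf\ \sup_Y\ \mathbb E\,\ell(Y-\hat Y).$$
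The infima are over non-adaptive procedures with budget $B$. The inner suprema are over the members of $\mathcal C$ of the given size.

The first condition says that the structure does not depend on which prompts and examples happen to be included.

**Condition 1.** $\mathcal C$ is closed under deleting, duplicating and permuting rows and columns.

The second says that prompts may differ by arbitrary main effects.

**Condition 2.** If $Y\in\mathcal C$ has $I$ rows and $\theta\in[0,1]^I$, then the matrix with entries $(Y_{ij}+\theta_i)/2$ belongs to $\mathcal C$.

Both conditions hold for each of the following classes:

- all score matrices;
- sums of a prompt effect and a matrix of rank at most $d$;
- matrices within a given entrywise distance of such a sum;
- matrices in which all prompts agree on the order of difficulty of the examples.

**Theorem 1.** Under Conditions 1 and 2, for every $B\ge6$,
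$$c\,\mathrm{Comp}_{\mathcal C}(2B)\ \le\ \mathrm{Eval}_{\mathcal C}(B)\ \le\ C\log^2B\cdot\mathrm{Comp}_{\mathcal C}\big(cB/\log^2B\big).$$
The constants do not depend on $\mathcal C$. HyperEval attains the upper bound, which needs only Condition 1.

Thus, up to logarithms, every saving available to a non-adaptive method comes from the ability to predict individual scores. HyperEval realizes that saving when it is given a good predictor. A version of the lower bound for binary classes follows the proof in Appendix B.2.

The upper bound comes from an inequality that holds for each matrix separately.

**Theorem 2.** Put $R^{N,M}=Z^{N,M}-\hat Z^{N,M}$. For every $Y$ and every predictor, adaptive or not, HyperEval satisfies
$$\mathbb E\,W_1(F,\hat F)\le\frac{L+1}{\sqrt K}+2\sum_{NM>K}\mathbb E\,\ell(R^{N,M}).$$

If the predictions are useless, we still have $\rho\le M^{-1/2}\le\sqrt{N/K}$. Each term of the sum is then at most $K^{-1/3}$, which recovers the exponent of Liu (2027).

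## 5 Assessing evaluation strategies under item response models

**Models.** Let $\mathcal M_d$ consist of the matrices
$$X_{ij}=h(\langle u_i,z_j\rangle),\qquad u_i,z_j\in\mathbb R^d,\quad h:\mathbb R\to[0,1]\text{ nondecreasing}.$$
The vectors are latent and unbounded. The link $h$ is unknown and may be discontinuous.

Write $\sigma$ for the logistic function. The mean matrix $\sigma(\theta_i-\beta_j)$ of PromptEval lies in $\mathcal M_1$, whatever covariates or networks produce $\theta_i$ and $\beta_j$: take $u_i=e^{\theta_i}$ and $z_j=e^{-\beta_j}$. The *threshold matrices* $\mathbf 1\{\theta_i>\beta_j\}$, which are its noiseless limit, also lie in $\mathcal M_1$.

For an arbitrary $Y$, define
$$v_d(Y)=\inf_{X\in\mathcal M_d}\|Y-X\|^2,\qquad s(Y)^2=\frac1I\sum_i(S_i-\bar S)^2,\qquad \bar S=\frac1I\sum_iS_i.$$
The residual $v_d$ concerns the realized scores, so it includes both misspecification and noise. The quantity $s$ measures prompt sensitivity.

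**Key results.**

**Theorem 3.** Let $B\ge6$.

1. There is a non-adaptive predictor, with no tuning parameters, for which HyperEval satisfies, for all $I,J$ and $Y$,
$$\mathbb E\,W_1(F,\hat F)\le C\log^4B\cdot\min_{d\ge1}\left\{\sqrt{\frac dB}+\left(\frac{s(Y)\,v_d(Y)}B\right)^{1/3}\right\}.$$
2. Let $d\ge1$ and $s,v\in(0,1]$. There are $I,J$ such that every procedure with budget $B$, adaptive or not, has
$$\mathbb E\,W_1(F,\hat F)\ge c\min\left\{\sqrt{\frac dB}+\Big(\frac{sv}B\Big)^{1/3},\ \frac1{\sqrt B}+\Big(\frac sB\Big)^{1/3}\right\}$$
on some binary $I\times J$ matrix with $v_d(Y)\le v$ and $s(Y)\le s$.

Since $v_1\le1$, the two parts match up to logarithms for all $d,s,v$ simultaneously.

The theorem gives a criterion for cheap multi-prompt evaluation. One single-prompt evaluation costs $B=J$, and $J^{-1/2}$ is the order of the sampling error of a benchmark with $J$ examples. With this budget, the whole distribution is estimated to within $\tilde O(J^{-1/2})$ whenever
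$$s(Y)\,v_1(Y)\le J^{-1/2}.$$
The number of prompts plays no role, and the model need not be correct. Only the product of sensitivity and residual has to be small.

**Balanced sampling.** Call a non-adaptive procedure *balanced* if the prompts it uses receive the same number of evaluations up to a factor of two, and likewise the examples it uses. This formalizes the aim of Algorithm 2 of Maia Polo et al. (2024a). We allow the procedure to use any subset of the prompts and examples, and any estimator.

**Theorem 4.** For every $B\ge6$ there are $I,J$ such that every balanced procedure with budget $B$ and no covariates has
$$\mathbb E\,W_1(F,\hat F)\ge B^{-1/3}e^{-C\sqrt{\log B}}$$
on some $I\times J$ threshold matrix.

On the same matrices, HyperEval has error $\tilde O(B^{-1/2})$. Accuracy $\epsilon$ therefore costs at least $\epsilon^{-3+o(1)}$ balanced evaluations, compared with $\tilde O(\epsilon^{-2})$ hyperbolic ones.

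## 6 Further applications of HyperEval

### 6.1 Prompt embeddings

Suppose that each prompt has a known embedding $x_i\in[0,1]^d$, and that nearby prompts rarely disagree:
$$\frac1J\sum_j(Y_{ij}-Y_{i'j})^2\le\|x_i-x_{i'}\|_\infty\quad\text{for all }i,i'.\tag{4}$$

**Theorem 5.** Let $B\ge6$. Under (4), HyperEval with a nearest-neighbor predictor runs in polynomial time and satisfies
$$\mathbb E\,W_1(F,\hat F)\le C\log^4B\cdot B^{-d/(3d-1)}.$$
Conversely, there are dimensions and embeddings for which every procedure with budget $B$, adaptive or not, has expected error at least $c_dB^{-d/(3d-1)}$ on some binary matrix satisfying (4). Here $c_d>0$ depends only on $d$.

### 6.2 Reusing PromptEval

**Proposition 6.** Let $B\ge6$.

1. For an integer $\Lambda\ge1$, let $\bar v$ be the least average cross-entropy between $Y_{ij}$ and $\sigma(\theta_i-\beta_j)$ over $|\theta_i|,|\beta_j|\le\Lambda$. With box-constrained logistic regression as its predictor, HyperEval runs in polynomial time and satisfies
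$$\mathbb E\,W_1(F,\hat F)\le C\log^4(\Lambda B)\Big(\sqrt{\Lambda/B}+\big(s(Y)\bar v/B\big)^{1/3}\Big).$$
2. Let $S^0$ be any separately obtained estimate of the scores, such as that of PromptEval, and put $\epsilon_0^2=\mathbb E\frac1I\sum_i(S_i^0-S_i)^2$. With at most $B$ additional evaluations, HyperEval can be modified so that Theorem 3(1) still holds and also
$$\mathbb E\,W_1(F,\hat F)\le C\log^2B\,(\epsilon_0+B^{-1/2}).$$

Part 2 retains the benefit of covariates that predict the scores $S_i$ directly, without assuming that they do.

## 7 Conclusion

Under two closure conditions, non-adaptive multi-prompt evaluation and matrix completion are equally hard, up to logarithms. This supports PromptEval's choice to model individual responses. It also calls for two changes: the predictions should be corrected across scales, and the evaluations should be spread unevenly over both prompts and examples. Under item response models, the resulting error is governed by the latent dimension and by the product of prompt sensitivity and residual. Appendix A lists what remains open.

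## A Limitations

The lower bound of Theorem 1 covers non-adaptive procedures. We do not know whether the equivalence extends to adaptive procedures for every class. The lower bounds of Theorems 3 and 5 do cover them.

The predictor of Theorem 3 uses exhaustive search. Only those of Theorem 5 and Proposition 6(1) are shown to be efficient.

The logarithmic factors are not optimized. We report no experiments and claim no improvement at small budgets. Finally, $W_1$ does not control the single best or worst prompt.

## B Theoretical results

The function $\phi_N$ is nondecreasing and concave, with $\phi_N(0)=0$. Hence it is subadditive, and $\phi_N(ta)\le t\phi_N(a)$ for $t\ge1$.

We also use the two-point bound. Suppose that two hypotheses have targets at distance $\Delta$, and that their observations are at total variation distance $\tau$. Then the average of the two expected errors is at least $\Delta(1-\tau)/2$.

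### B.1 Proof of Theorem 2

For even $n$ and signs $\varepsilon_b\in\{-1,1\}$, define
$$H_n^\varepsilon x=\frac1n\sum_{b\le n/2}\varepsilon_b(x_b-x_{b+n/2}).$$
When all signs are positive, this is $H_n=A_{n/2}-A_n$.

**Lemma 1.**

(a) Let $x\in\mathbb R^K$. For powers of two $n_0\le n\le K$, let $\hat x^n\in\mathbb R^n$ and $r^n=(x_1,\dots,x_n)-\hat x^n$. Then
$$A_K\hat x^K+\sum_{n_0\le n<K}(A_n\hat x^n-A_n\hat x^{2n})=A_Kx-A_{n_0}r^{n_0}+\sum_{n_0<n\le K}H_nr^n.$$

(b) Let the signs be independent and uniform. If $x_1,\dots,x_n$ are exchangeable random vectors or functions, independent of the signs, then $H_nx$ has the law of $H^\varepsilon_nx$. For fixed scalars,
$$|H_n^\varepsilon x|\le\frac1n\sum_b|x_b|,\qquad\mathbb E_\varepsilon(H_n^\varepsilon x)^2\le\frac2{n^2}\sum_bx_b^2.$$

*Proof.* The left side of (a) equals
$$A_Kx-A_Kr^K+\sum_{n_0\le n<K}(A_nr^{2n}-A_nr^n).$$
Collecting the terms that contain each $r^n$ gives the right side.

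For (b), changing $\varepsilon_b$ amounts to swapping $x_b$ and $x_{b+n/2}$. The two bounds follow from the triangle inequality and from $(x-y)^2\le2x^2+2y^2$. ∎

**Proof of Theorem 2.** The sampled indices are i.i.d. and the predictor's inputs are shuffled. Therefore the columns of each $R^{N,M}$ are exchangeable. For each $N$, the pairs $(S_{i_a},\hat S^N_a)$, $a\le N$, are also exchangeable.

Since $R^{N,K/N}=0$, Lemma 1(a) gives
$$\tilde S_a^N-S_{i_a}=(A_KZ_a-S_{i_a})+\sum_{M>K/N}H_MR_a^{N,M}.\tag{5}$$
The first term has second moment at most $1/(4K)$. For a fixed $N\times M$ matrix $R$, Lemma 1(b) gives
$$\mathbb E_\varepsilon\frac1N\sum_a|H_M^\varepsilon R_a|\le\sqrt2\,\rho(R).$$
Put $e_N=\frac1N\sum_{a\le N}|\hat S_a^N-S_{i_a}|$. Clipping does not increase errors. Subadditivity of $\phi_N$, followed by Jensen's inequality over the signs, gives
$$\mathbb E\,\phi_N(e_N)\le\frac1{2\sqrt K}+\sqrt2\sum_{M>K/N}\mathbb E\,\ell(R^{N,M}).\tag{6}$$

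Next put $G_a^N(x)=\mathbf 1\{S_{i_a}\le x\}-\mathbf 1\{\hat S_a^N\le x\}$. Let $F_K$ be the empirical distribution function of $S_{i_1},\dots,S_{i_K}$. By Lemma 1(a),
$$\tilde F-F=(F_K-F)-G_1^1+\sum_{N\ge2}H_NG^N.\tag{7}$$
Each of the first two terms has expected $L^1$ norm at most $1/(2\sqrt K)$. Moreover,
$$\int|G_a^N|=\int(G_a^N)^2=|\hat S_a^N-S_{i_a}|.$$
Lemma 1(b) and Cauchy–Schwarz on $[0,1]$ therefore give
$$\mathbb E\int|H_NG^N|\le\mathbb E\min\{e_N,\sqrt{2e_N/N}\}\le\sqrt2\,\mathbb E\,\phi_N(e_N).\tag{8}$$
Sum over the $L$ values $N\ge2$ and apply (6). ∎

### B.2 Proof of Theorem 1

The next two lemmas show that random modifications of a matrix make its entrywise errors visible in its performance distribution. Both use the following consequence of Hölder's inequality:
$$\mathbb E|T|\ge(\mathbb ET^2)^{3/2}/(\mathbb ET^4)^{1/2}.\tag{9}$$

**Lemma 2.** Let $S,S'\in[0,1]^N$ and $a=\frac1N\sum_i|S_i-S_i'|$. Let $\theta$ be uniform on $[0,1]^N$. Let $F_\theta$ and $F'_\theta$ be the empirical distributions of $(S_i+\theta_i)/2$ and $(S'_i+\theta_i)/2$. Then
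$$\mathbb E_\theta W_1(F_\theta,F'_\theta)\ge\phi_N(a)/24.$$

*Proof.* Assume $a>0$. We have $W_1=\frac1{2N}\int_0^2|T(x)|\,dx$, where
$$T(x)=\sum_i\big(\mathbf 1\{S_i+\theta_i\le x\}-\mathbf 1\{S'_i+\theta_i\le x\}\big).$$
The summands are independent. Up to a fixed sign, the $i$-th is a Bernoulli variable with some mean $q_i(x)$.

Put $\delta_i=|S_i-S'_i|$. The graph of $q_i$ is a trapezoid of height $\delta_i$, with two ramps of width $\delta_i$ and a plateau of width $1-\delta_i$. Hence
$$\int q_i(1-q_i)=\delta_i(1-\delta_i+\delta_i^2/3)\ge\delta_i/3.$$
The variance $\lambda(x)$ of $T(x)$ thus satisfies $\lambda\le Na$ and $\int\lambda\ge Na/3$.

The fourth central moment of $T(x)$ is at most $3\lambda^2+\lambda$. By (9),
$$\mathbb E|T|\ge\frac12\mathbb E|T-\mathbb ET|\ge\frac{\lambda}{2\sqrt{3\lambda+1}}\ge\frac\lambda4\min\{1,(Na)^{-1/2}\}.$$
Integrating over $x$ proves the claim. ∎

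For an $N\times M$ matrix $Y$, a vector $\xi\in\{0,1\}^M$ and a vector $\theta\in[0,1]^N$, define
$$Y^{\xi,\theta}_{ij}=\tfrac12\big(\xi_jY_{ij}+(1-\xi_j)Y_{i1}+\theta_i\big).$$
This replaces some columns by copies of the first and then adds prompt effects. Under Conditions 1 and 2, the operation preserves $\mathcal C$. Below, $\xi$ and $\theta$ are independent and uniform.

**Lemma 3.** For all $Y,X\in[0,1]^{N\times M}$,
$$\mathbb E_{\xi,\theta}W_1\big(F[Y^{\xi,\theta}],F[X^{\xi,\theta}]\big)\ge c\,\ell(Y-X).$$

*Proof.* Put $\Delta=Y-X$ and
$$T_i=\frac1M\sum_j\big(\xi_j\Delta_{ij}+(1-\xi_j)\Delta_{i1}\big),\qquad a=\frac1N\sum_i|T_i|.$$
By Lemma 2, the left side is at least $\mathbb E_\xi\phi_N(a)/24$.

Let $u_{ij}=\Delta_{ij}-\Delta_{i1}$ and $m_i=M\Delta_{i1}+\frac12\sum_ju_{ij}$. With $\varepsilon_j=2\xi_j-1$,
$$MT_i=m_i+\frac12\sum_j\varepsilon_ju_{ij}.$$
Write $t_i^2=\mathbb ET_i^2$. Then $M^2t_i^2=m_i^2+\|u_i\|_2^2/4$ and $\mathbb ET_i^4\le3t_i^4$. By (9), $\mathbb E|T_i|\ge t_i/\sqrt3$.

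The definition of $m_i$ gives $\sqrt M|\Delta_{i1}|\le|m_i|+\|u_i\|_2/2$. Consequently,
$$\|\Delta_i\|_2\le\|u_i\|_2+\sqrt M|\Delta_{i1}|\le|m_i|+\tfrac32\|u_i\|_2\le\sqrt{10}\,Mt_i.$$
So $\bar t=\frac1N\sum_it_i$ is at least $\rho(\Delta)/\sqrt{10}$.

We have $\mathbb Ea\ge\bar t/\sqrt3$, and Minkowski's inequality gives $\mathbb Ea^2\le\bar t^{\,2}$. By the Paley–Zygmund inequality, with probability at least $1/12$,
$$a\ge\mathbb Ea/2\ge\rho(\Delta)/11.$$
Hence $\mathbb E\phi_N(a)\ge\ell(\Delta)/132$. ∎

**Proof of Theorem 1 (lower bound).** Fix $N,M$. Take a non-adaptive procedure with budget $B$ whose expected $W_1$ error is at most $\epsilon$ on every $N\times M$ member of $\mathcal C$. We build a completion procedure from it.

Draw its random seed, which determines the set $\mathcal E$ of entries it reads. For every $(i,j)\in\mathcal E$, read $Y_{ij}$ and $Y_{i1}$. This is non-adaptive and costs at most $2B$.

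These values determine $Y^{\xi,\theta}$ on $\mathcal E$ for every $(\xi,\theta)$. We can therefore compute the output $\hat F^{\xi,\theta}$ that the procedure would give on each of these matrices. Let $\hat Y$ minimize the continuous function
$$\Psi(X)=\mathbb E_{\xi,\theta}W_1\big(F[X^{\xi,\theta}],\hat F^{\xi,\theta}\big)$$
over $[0,1]^{N\times M}$. Lemma 3 and the triangle inequality give
$$c\,\ell(Y-\hat Y)\le\Psi(Y)+\Psi(\hat Y)\le2\Psi(Y).$$
If $Y\in\mathcal C$, then every $Y^{\xi,\theta}$ lies in $\mathcal C$. Averaging over the seed gives $\mathbb E\Psi(Y)\le\epsilon$. Take the infimum over procedures and then the supremum over $N,M$. ∎

**Proof of Theorem 1 (upper bound).** By Condition 1, each shuffled block belongs to $\mathcal C$. Use a non-adaptive predictor whose risk is at most $\mathrm{Comp}_{\mathcal C}(K)+K^{-1/2}$. Theorem 2 gives
$$\mathrm{Eval}_{\mathcal C}(B)\le CL^2\big(\mathrm{Comp}_{\mathcal C}(K)+K^{-1/2}\big).\tag{10}$$
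This is the form of the upper bound that holds under Condition 1 alone. Condition 2 serves only to absorb the term $K^{-1/2}$, as follows.

Let $y$ be an entry of some member of $\mathcal C$. The class contains every $2K\times1$ matrix with entries $(y+\theta_i)/2$. Let the $\theta_i$ be independent fair bits. At least $K$ rows are unread, and each has expected absolute error at least $1/4$. So $\mathbb E\rho\ge1/8$.

Since $\phi_N(a)\ge a/\sqrt N$ on $[0,1]$, we obtain $\mathrm{Comp}_{\mathcal C}(K)\ge1/(8\sqrt{2K})$. Substitute this into (10), and recall that $K\ge cB/\log^2B$. ∎

**Binary classes.** Suppose that $\mathcal C$ satisfies only Condition 1. Let $\mathcal C^+$ consist of its members with a threshold matrix of the same size appended as extra examples. Then
$$c\,\mathrm{Comp}_{\mathcal C}(2B)\le\mathrm{Eval}_{\mathcal C^+}(B).$$
To see this, change how $\theta$ enters the proof of the lower bound. After the replacement by $\xi$, repeat every column $n$ times and append the $N\times nM$ matrix $\mathbf 1\{j<\theta_inM\}$. The resulting scores are within $1/n$ of those of $Y^{\xi,\theta}$. Each query is still simulated by at most two evaluations of $Y$. Let $n\to\infty$.

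### B.3 Proof of Theorem 3

**Lemma 4.** Let $D\ge1$ and $v\ge0$. Suppose that
$$\mathbb E\|R^{N,M}\|^2\le v+D(N+M)/K\qquad\text{whenever }NM>K.$$
Then, with $s=s(Y)$,
$$\mathbb E\,W_1(F,\hat F)\le CL^2\big(\sqrt{D/K}+(sv/K)^{1/3}\big).$$

*Proof.* We may assume $v\le1$. Put $\alpha_N^2=\mathbb E(\hat S_1^N-S_{i_1})^2$. By (5), Lemma 1(b) and Minkowski's inequality,
$$\alpha_N\le\frac1{\sqrt K}+\sum_{M>K/N}\sqrt{\frac{2\,\mathbb E\|R^{N,M}\|^2}M}\le C\left(L\sqrt{\frac DK}+\frac{\sqrt D\,N}K+\sqrt{\frac{vN}K}\right).\tag{11}$$
Let $b_N=\mathbb E\int|H_NG^N|$. By (8), $b_N\le\min\{\alpha_N,\sqrt{2\alpha_N/N}\}$.

For a third bound, use the weight $w(x)=|x-\bar S|+1/K$, for which $\int_0^1w^{-1}\le CL$. The function $G_1^N$ is supported between $S_{i_1}$ and $\hat S^N_1$. On this interval,
$$w\le|S_{i_1}-\bar S|+|\hat S_1^N-S_{i_1}|+1/K.$$
Cauchy–Schwarz and Lemma 1(b) give
$$b_N^2\le\frac{CL}N\,\mathbb E\int w\,|G_1^N|\le\frac{CL}N\,\alpha_N\Big(s+\alpha_N+\frac1K\Big).\tag{12}$$

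Now consider which term on the right of (11) is largest.

- If it is the first, then $b_N\le\alpha_N\le CL\sqrt{D/K}$.
- If it is the second, then $b_N\le\sqrt{2\alpha_N/N}\le CD^{1/4}/\sqrt K$.
- If it is the third, then both $\alpha_N$ and $1/K$ are at most $\alpha=C\sqrt{vN/K}$. Combining $b_N\le\alpha$ with (12),
$$b_N\le C\sqrt L\Big(\min\{\alpha,\sqrt{s\alpha/N}\}+\alpha/\sqrt N\Big).$$
Since $\min\{x,y\}\le x^{1/3}y^{2/3}$, the minimum is at most $(s\alpha^2/N)^{1/3}\le C(sv/K)^{1/3}$. Also $\alpha/\sqrt N\le C/\sqrt K$.

Sum over $N$ and use (7). ∎

The next lemma is a standard form of complexity regularization (Barron, 1991).

**Lemma 5.** Let each candidate $X$ in a finite set assign a loss in $[0,1]$ to every entry of a block. Let $\mathcal L(X)$ be its average loss, and let $\hat{\mathcal L}(X)$ be its total loss on $K$ independent uniform entries. Let the penalty $\pi$ satisfy $\sum_Xe^{-\pi(X)}\le1$. If $\hat X$ minimizes $\hat{\mathcal L}+\pi$ to within $\gamma$, then for every candidate $X$,
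$$\mathbb E\,\mathcal L(\hat X)\le2\mathcal L(X)+2(\pi(X)+\gamma)/K.$$

*Proof.* On $[0,1]$ we have $e^{-t}\le1-t/2$. Hence $\mathbb Ee^{-\hat{\mathcal L}(X)}\le e^{-K\mathcal L(X)/2}$ for each $X$. Summing over the candidates gives
$$\mathbb E\exp\big(K\mathcal L(\hat X)/2-\hat{\mathcal L}(\hat X)-\pi(\hat X)\big)\le1.$$
By Jensen's inequality,
$$\tfrac K2\,\mathbb E\mathcal L(\hat X)\le\mathbb E\big[\hat{\mathcal L}(\hat X)+\pi(\hat X)\big]\le K\mathcal L(X)+\pi(X)+\gamma.\qquad∎$$

**Proof of Theorem 3 (Part 1).** Fix a block with $NM>K$ and put $q=N+M$. Let $\mathcal M'_d$ be the set of $N\times M$ members of $\mathcal M_d$ with entries in $\{0,1/q,\dots,1\}$.

We count them by sign patterns, following Srebro et al. (2004). For $m\ge n$, any $m$ real polynomials of degree at most $k$ in $n$ variables have at most $(8ekm/n)^n$ sign patterns in $\{-1,0,1\}^m$ (Warren, 1968; Goldberg and Jerrum, 1995). For $m<n$ there are at most $3^n$ patterns.

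Apply this to the pairwise differences of the inner products $\langle u_a,z_b\rangle$. There are at most $K^4$ differences, each quadratic in $dq$ variables. The inner products therefore have at most $(16eK^4)^{dq}$ possible weak orders. Given the order, a member of $\mathcal M'_d$ is determined by $q$ cut points, which can be chosen in at most $(K^2+1)^q$ ways. Thus
$$\log|\mathcal M'_d|\le CdqL.$$

The predictor draws $K$ uniform entries. It minimizes the total squared error on them plus the penalty
$$\pi(X)=\min\{d+\log|\mathcal M'_d|:X\in\mathcal M'_d\}.$$
We have $\sum_Xe^{-\pi(X)}\le\sum_{d\ge1}e^{-d}<1$, so Lemma 5 applies conditionally on the block.

Take any $I\times J$ matrix $X\in\mathcal M_d$. Restrict it to the sampled block and round it down to multiples of $1/q$. The result lies in $\mathcal M'_d$. Its expected mean squared distance from $Z^{N,M}$ is at most $2\|Y-X\|^2+2/q^2$, and $q^2\ge NM>K$. Hence, for every $d$,
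$$\mathbb E\|R^{N,M}\|^2\le4v_d(Y)+CdL(N+M)/K.$$
Apply Lemma 4 with $D=CdL$, and use $K\ge cB/\log^2B$. ∎

**Lemma 6.** Let $s,w\in(0,1]$. Let $r$ be an integer with $1\le r\le wB$, and suppose that $r=1$ or $wr^3\le s^2B$. Put
$$\theta_i=\frac{si}{2r},\qquad\eta=\frac18\sqrt{\frac{wr}B}.$$
Draw $\omega$ uniformly from $\{0,1\}^r$. For even $J$, form an $r\times J$ matrix by setting
$$Y_{ij}=\mathbf 1\{j<\theta_iJ/2\}\quad(j\le J/2),\qquad Y_{ij}\sim\mathrm{Bernoulli}(w/4+\omega_i\eta)\quad(j>J/2),$$
with independent entries given $\omega$. Then every adaptive procedure with budget $B$ has expected $W_1$ error at least $3\eta/16-o(1)$. The term $o(1)$ tends to zero as $J\to\infty$, uniformly over procedures.

*Proof.* As $J\to\infty$, the score $S_i$ converges in mean to
$$m_i=(\theta_i+w/4+\omega_i\eta)/2.$$
If $r\ge2$, then $\eta\le s/(8r)$, so the $m_i$ increase with $i$ for every $\omega$. Let $\hat m_i$ be the average of $\hat Q$ over $((i-1)/r,i/r]$. Then
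$$\mathbb EW_1\ge\frac1r\sum_i\mathbb E|\hat m_i-m_i|-o(1).$$

Since $\eta\le w/8$, each Bernoulli parameter $p$ lies in $[w/4,3w/8]$ and satisfies $p(1-p)\ge w/8$. Flipping $\omega_i$ thus changes the law of one entry by at most $8\eta^2/w$ in Kullback–Leibler divergence.

By the chain rule, it changes the law of the transcript by at most $8\eta^2\mathbb E_\omega[n_i]/w$, where $n_i$ counts the evaluations in row $i$. The average of this bound over $i$ and $\omega$ is at most $8\eta^2B/(wr)=1/8$.

By the Pinsker and Jensen inequalities, the average total variation distance is at most $1/4$. Flipping $\omega_i$ moves $m_i$ by $\eta/2$. The two-point bound completes the proof. ∎

**Proof of Theorem 3 (Part 2).** In Lemma 6, the $m_i$ span an interval of length at most $s/2$. So $s(Y)\le s$ with probability $1-o(1)$. Because $W_1\le1$, events of probability $o(1)$ can be discarded. We make two choices of the parameters.

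First take $w=1$ and $r=\max\{1,\lfloor\min\{d,(s^2B)^{1/3}\}\rfloor\}$. Every score matrix with at most $d$ rows lies in $\mathcal M_d$, so $v_d(Y)=0$. This gives the lower bound
$$c\max\big\{B^{-1/2},\ \min\{\sqrt{d/B},(s/B)^{1/3}\}\big\}.$$

It remains to obtain $c(sv/B)^{1/3}$. We may assume $s^2v^2B\ge1$, since otherwise $B^{-1/2}$ is larger. Take $w=v$ and $r=\lfloor(s^2B/v)^{1/3}\rfloor$. The assumption gives $1\le r\le vB$.

The matrix $X_{ij}=\mathbf 1\{j<\theta_iJ/2\}$ lies in $\mathcal M_1$. With probability $1-o(1)$, it satisfies $\|Y-X\|^2\le v$. Finally, $\eta\ge c(sv/B)^{1/3}$.

The larger of the two bounds is at least a constant times the stated minimum. ∎

### B.4 Proof of Theorem 4

We use words in two letters, $\mathsf p$ for prompts and $\mathsf q$ for examples. Define the Thue–Morse words by
$$t_0=\mathsf p,\qquad t'_0=\mathsf q,\qquad t_{n+1}=t_nt'_n,\qquad t'_{n+1}=t'_nt_n.$$
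View a word as a row of unit intervals, one for each letter. Place each prompt uniformly on the $\mathsf p$-intervals and each example uniformly on the $\mathsf q$-intervals, independently.

The following lemma is a continuous form of the known equality of short subword counts in these words (see Rigo and Salimov, 2015).

**Lemma 7.** Let $n\ge1$. For any collection of at most $n$ prompts and examples, the law of their relative order is the same under $t_n$ and $t'_n$.

*Proof.* Treat $\mathsf p,\mathsf q$ as noncommuting variables. To a word $l_1\cdots l_m$, associate the formal power series $e^{l_1}\cdots e^{l_m}$. The coefficient of a monomial $u_1\cdots u_k$ is the volume of the set of $x_1<\dots<x_k$ in which each $x_a$ lies in an interval with letter $u_a$.

Both words contain $2^{n-1}$ copies of each letter. It therefore suffices to show that their series $U_n,V_n$ agree through degree $n$. This holds for $n=0$. Moreover,
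$$U_{n+1}-V_{n+1}=U_nV_n-V_nU_n=(U_n-V_n)(V_n-1)-(V_n-1)(U_n-V_n).$$
Since $V_n-1$ has no constant term, the lowest degree of the difference rises by at least one at each step. ∎

**Proof of Theorem 4.** We construct three pairs of distributions on threshold matrices. In each pair, $F$ converges in expected $W_1$ distance to two fixed limits as $I=J\to\infty$. We show that every balanced set of at most $B$ entries leaves one of the pairs at total variation distance at most $1/4$. Put $k=B^{1/3}$.

*Some prompt has more than $k$ evaluations.* By balance, at most $2B^{2/3}$ prompts are used. Let each row independently consist of ones with probability $p$, and of zeros otherwise. Compare $p=1/2$ with $p=1/2+\eta$, where $\eta=B^{-1/3}/8$.

The divergence between the observations is at most $2B^{2/3}\cdot4\eta^2=1/8$. So their total variation distance is at most $1/4$. The two limits are at distance $\eta$.

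*Some example has more than $k$ evaluations.* Use the same construction with columns in place of rows. The limits are point masses at distance $\eta$.

*All counts are at most $k$.* Put
$$n=\lceil\sqrt{\log(8B)}\rceil,\qquad m=\lceil4e^nk\rceil.$$
Compare the word made of $m$ consecutive copies of $t_n$ with the word made of $m$ copies of $t'_n$. Place prompts and examples as above, and let $Y_{ij}=1$ when example $j$ precedes prompt $i$.

The evaluated pairs form a bipartite graph with at most $2B$ vertices and maximum degree at most $k$. Reveal which copy contains each vertex. These labels are independent and uniform under both hypotheses. They determine every score whose two endpoints lie in different copies.

There are at most $4^n$ rooted plane trees with $n$ edges. So the graph has at most $2B(4k)^n$ connected sets of $n+1$ vertices. The probability that one of them lies within a single copy is at most
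$$2B(4k/m)^n\le2Be^{-n^2}\le1/4.$$

Outside this event, which depends only on the labels, the edges within copies form components of at most $n$ vertices. Given the labels, the relative orders within different components are independent. By Lemma 7, they have the same law under both hypotheses. The total variation distance is therefore at most $1/4$.

To compute the separation, split each long word into consecutive pairs of letters. Each pair is $\mathsf{pq}$ or $\mathsf{qp}$, and it is reversed in the other word. The $a$-th letter $\mathsf p$ is thus preceded by $a-1$ letters $\mathsf q$ in one word, and by $a$ in the other. The limiting quantile functions differ almost everywhere by
$$\frac1{m2^{n-1}}\ge B^{-1/3}e^{-C\sqrt{\log B}}.$$

Finally, put the uniform prior on the six distributions. The evaluated set is independent of $Y$, so we may condition on it and apply the two-point bound to the appropriate pair. The Bayes risk is at least one eighth of the smallest separation, minus $o(1)$. Take $I=J$ large. ∎

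### B.5 Proofs for Section 6

**Proof of Theorem 5 (upper bound).** The predictor draws $K$ uniform entries of the block. It predicts each entry by the drawn entry in the same column whose prompt has the nearest embedding, breaking ties by position. If the column has no drawn entry, it predicts zero, and we count the distance as one.

The examples are independent of the prompts and of the drawn positions. By (4), $\mathbb E\|R^{N,M}\|^2$ is at most the expected average distance to this nearest neighbor.

For $0<t\le1$, partition the cube into at most $(2/t)^d$ cells of diameter at most $t$. Group the entries by column and cell. A group holding a fraction $p$ of the entries is missed with probability $(1-p)^K$, and $p(1-p)^K\le1/K$. The expected fraction of entries whose distance exceeds $t$ is therefore at most $M(2/t)^d/K$. Hence
$$\mathbb E\|R^{N,M}\|^2\le\int_0^1\min\{1,M(2/t)^d/K\}\,dt\le CL\,(M/K)^{1/d}.$$
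Since $M\ge K/N$, it follows that
$$\mathbb E\rho(R^{N,M})\le C\sqrt L\,a_N,\qquad a_N=\big(N^{1-1/d}/K\big)^{1/2}.$$

As a function of $N$, $a_N$ is nondecreasing and $a_N/N$ is decreasing. At $N_*=K^{d/(3d-1)}$ we have $a_{N_*}=1/N_*$. Thus $\phi_N(a_N)\le1/N_*$ for every $N$. Jensen's inequality and Theorem 2 give the bound $CL^{5/2}K^{-d/(3d-1)}$, which implies the claim. ∎

**Proof of Theorem 5 (lower bound).** Put $n=\lfloor(B/2)^{1/(3d-1)}\rfloor$. Apply Lemma 6 with $s=1$, $r=n^d$ and $w=1/(2n)$. Its hypotheses hold because $2n^{d+1}\le2n^{3d-1}\le B$.

Let $x_1,\dots,x_r$ list the grid $\{1/n,\dots,1\}^d$ in lexicographic order. For $i\ne i'$, write $t=\|x_i-x_{i'}\|_\infty\ge1/n$. Then $|i-i'|/r\le t+1/n\le2t$, so $|\theta_i-\theta_{i'}|\le t$.

As $J\to\infty$, the fraction of examples on which the two rows disagree converges to at most $t/2+w/2\le3t/4$. So (4) holds with probability $1-o(1)$. The resulting lower bound is
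$$c\sqrt{n^{d-1}/B}\ge c_dB^{-d/(3d-1)}.\qquad∎$$

**Proof of Proposition 6 (Part 1).** For logits in $[-2\Lambda,2\Lambda]$, the cross-entropy lies in $[0,3\Lambda]$. It is convex and 1-Lipschitz in the logit. By Pinsker's inequality, it is at least the squared error.

On $K$ uniform entries of the block, minimize the total cross-entropy to within one. Round the parameters to multiples of $1/K$, which changes the total by at most two.

Apply Lemma 5 to this grid, with the loss divided by $3\Lambda$ and the constant penalty $(N+M)\log(2\Lambda K+1)$. Compare with the rounded restriction of the best parameters for $Y$. This gives
$$\mathbb E\|R^{N,M}\|^2\le2\bar v+C\Lambda\log(\Lambda K)(N+M)/K.$$
Lemma 4 completes the proof. ∎

**Proof of Proposition 6 (Part 2).** For each $N$, evaluate each of $i_1,\dots,i_N$ on $K/N$ fresh independent examples. The total additional cost is $K(L+1)\le B$. Given everything else, the $N$ averages are independent and unbiased, with variances at most $N/(4K)$.

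Project the vector of averages onto the span of $\hat S^N$ and $(S^0_{i_a})_{a\le N}$. Clip the result and use it in place of $\hat S^N$ in (3). This preserves exchangeability. The span has dimension at most two, so the new mean squared error is at most
$$\min\{\alpha_N^2,\epsilon_0^2\}+1/(2K).$$

The final bound in (11) remains valid, and the error at $N=1$ remains at most $C/\sqrt K$. Hence Lemma 4 and Theorem 3(1) still hold. By (7) and (8), the expected error is also at most $(L+2)(\epsilon_0+K^{-1/2})$. ∎
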